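# The Price of Robustness in Testing with Very Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sup-score test of Belloni, Chen, Chernozhukov and Hansen is valid under weak identification, heteroscedasticity and heavy tails, even when the number of instruments $p$ far exceeds the sample size $n$. It is also conservative. We ask how much power this robustness must cost. Take any test of Anderson–Rubin type that is valid for Gaussian errors with known constant variance. We construct a test that has asymptotically exact size under heteroscedastic errors with three moments. Under homoscedastic errors with three moments, its power is asymptotically at least the Gaussian power of the given test. For bounded $s$-sparse first stages this holds at every strength of identification if $s^2\log^2p=o(n)$. The condition is sharp. When $s^2\log^2p/n\to\infty$ and $p\ge n^2$, a Gaussian test can have power tending to one while every robust test has trivial worst-case power. If the first stage has only three bounded moments, the sharp condition becomes $s\log p=o(n^{1/3})$.

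## 1. Introduction

Tests of Anderson–Rubin type examine a hypothesized structural parameter by asking whether the implied residuals can be predicted from the instruments. Their size does not depend on the strength of identification. Belloni, Chen, Chernozhukov and Hansen (2012), hereafter BCCH, introduced such a test for $p\gg n$. Their sup-score test compares the largest of $p$ self-normalized scores with a Bonferroni critical value. It allows heteroscedasticity and requires only third moments and $\log p=o(n^{1/3})$. In their simulations it is markedly undersized.

A researcher who knows that the errors are Gaussian and homoscedastic has more options. She can simulate the exact critical value of the maximum. She can also use a quadratic form, higher criticism, or a likelihood ratio averaged over sparse first stages. How much of her power is lost by someone who insists on robustness?

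We show that none need be lost, up to a sharp boundary. The result matches the power function of an arbitrary Gaussian test, uniformly over alternatives. On a neighborhood of the null of sup-norm radius $o(n^{-1/4})$, it places no restriction on the number of instruments or their correlations. For bounded sparse first stages it extends to all alternatives under $s^2\log^2p=o(n)$. This is the growth condition that BCCH impose, for a different purpose, on their IV estimator.

The main step is a one-sided form of Lindeberg's argument. The usual argument needs the sum of third-order terms to vanish, which stops it at $\log p=o(n^{1/3})$. Our statistic is essentially affine in each observation, so convexity lets a slight change in the error variance dominate those terms. In the Gaussian model, that change amounts to a negligible rescaling of the signal.

The results have three limits. They do not cover tests that use the endogenous regressors separately from the residuals, such as the conditional likelihood ratio test. Size is controlled under heteroscedasticity, but power is compared under homoscedasticity. Finally, the test is explicit for a given weighting of alternatives, whereas the weights that match a given benchmark come from a minimax argument for which we offer no efficient algorithm.

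**Relationship to the literature.** The usual remedy for a Bonferroni bound is the multiplier bootstrap of Chernozhukov, Chetverikov and Kato (2013), which Navjeevan (2023) applies to the sup-score statistic. With few moments this route is limited. Chang, Takatsu, Urban and Kuchibhotla (2025) obtain a Gaussian approximation for self-normalized maxima when $\log p=o(n^{1/10})$ and the largest coordinate has a bounded third moment. For general random vectors with bounded marginal third moments, Su and Zhao (2026) show that the sharp condition is $p=o(\sqrt n)$ under arbitrary correlation. It is $\log p=o(n^{1/3})$ when correlations are bounded away from one. The bootstrap can also fail under such moment conditions (arXiv:2612.20356). Kock and Preinerstorfer (2025) recover Gaussian approximations by winsorizing. These papers approximate the law of a particular statistic. We use the product form of IV moments and allow the statistic to change.

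Asymptotic equivalence results for non-Gaussian regression, such as Grama and Nussbaum (2002), require a known error density and a smooth mean. Kunisky (2024) proves universality across known noise laws for a low-degree second-moment proxy for detectability, and the scale $n^{-1/4}$ appears there too. Ingster, Tsybakov and Verzelen (2010) and Verzelen (2012) show that knowing the variance begins to matter for sparse detection when $s\log p$ reaches order $\sqrt n$. Our converse is a heteroscedastic relative of that finding.

Several ingredients are borrowed. Products of the form $\prod_i(1+m_iu_i)$ come from empirical likelihood (Owen, 1988) and testing by betting (Waudby-Smith and Ramdas, 2024). Averaging over alternatives follows Andrews and Ploberger (1994). Sign randomization without symmetry goes back to Hoeffding (1952) and Romano (1990). Lindeberg's method for multilinear statistics is developed by Mossel, O'Donnell and Oleszkiewicz (2010), and a randomized form of the method is used by Deng and Zhang (2020).

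**Notation.** We write $\mathbb E_n[z_i]=n^{-1}\sum_iz_i$ and $\|z\|_{q,n}=(\mathbb E_n|z_i|^q)^{1/q}$, with $\|z\|_{\infty,n}=\|z\|_\infty$. The usual $\ell_q$ norm is $\|z\|_q$, and $\circ$ is the coordinatewise product. The vectors $g,g^0,g^1,\dots$ are independent $N(0,I_n)$. Tests may be randomized, and the level $\gamma\in(0,1)$ is fixed. Dependence on $n$ is usually suppressed.

## 2. The Model and the Method

### 2.1. The IV model and statement of the problem

Let $y_i=d_i'\alpha_1+w_i'\alpha_2+\epsilon_i$, with $\mathrm E\epsilon_i=0$ and observations independent across $i$. We condition on the instruments and on the $n\times k_w$ matrix of controls $w$. Write $D_i=\mathrm Ed_i$ for the optimal instrument.

To test $\alpha_1=a$, form $u_i=y_i-d_i'a$. Then
$$u=w\vartheta+\sigma(\mu+e),\qquad w'\mu=0. \tag{2.1}$$
Here $\sigma\mu$ is the vector with entries $D_i'(\alpha_1-a)$ after the controls are partialled out, and $\sigma e_i=\epsilon_i+(d_i-D_i)'(\alpha_1-a)$. Under the null, $\mu=0$ whatever the first stage. The parameters $\vartheta$ and $\sigma>0$ are unrestricted.

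**Condition E.** *The $e_i$ are independent with mean zero and variances $\omega_i^2$, normalized so that $\mathbb E_n[\omega_i^2]=1$. For a fixed $K\ge2$, $\omega_i^2\ge1/K$ and $\mathrm E|e_i|^3\le K$ for all $i$.*

**Condition W.** *The number $k_w\ge0$ is fixed, $\mathbb E_n[w_iw_i']=I$, and $\max_i\|w_i\|_2^2/n\to0$.*

A sequence of tests $\psi$ is **asymptotically similar** if $\mathrm E\psi\to\gamma$ when $\mu=0$, uniformly over $\vartheta$, $\sigma$ and the error laws in Condition E. Its **guaranteed power** $\Pi_\psi(\mu)$ is the infimum of $\mathrm E\psi$ over $\vartheta$, $\sigma$ and the laws in Condition E with $\omega_i\equiv1$.

A **Gaussian benchmark** is any measurable $\varphi:\mathbb R^n\to[0,1]$ with $\mathrm E\varphi(g)\le\gamma$. Its power is $\beta_\varphi(\mu)=\mathrm E\varphi(\mu+g)$. A benchmark thus knows $\vartheta$, $\sigma$ and the error law, and it may use the instruments in any way. The problem is to find an asymptotically similar $\psi$ with $\Pi_\psi\ge\beta_\varphi-o(1)$.

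### 2.2. A mixture of products

Fix a sequence $\delta\to0$ with $\delta\ge1/\log n$, and set $b=\delta n^{-1/4}$. Define the compact set
$$\mathcal M=\Big\{m\in\mathbb R^n:\ w'm=0,\ \ \sum_i|m_i|^3\,1\{|m_i|>b\}\le\delta^3\Big\}.$$
It contains every $m$ orthogonal to the controls with $\|m\|_\infty\le\delta n^{-1/4}$ or $\|m\|_3\le\delta$.

Let $\chi(x)=1+\max\{-\tfrac12,\min\{x,\tfrac12\}\}$. For a probability measure $\pi$ on $\mathcal M$, put
$$V_\pi(x)=\int\prod_{i=1}^n\chi(m_ix_i)\,\pi(dm).$$
The test $\psi_{\pi,B}$ evaluates $V_\pi$ at the standardized residuals, clipped at $\pm1/(2b)$. It compares the result with $B$ versions computed after random sign changes. Algorithm A.1 gives the details.

For example, $\pi$ may be uniform on suitable positive and negative multiples of the $p$ instruments. Then $V_\pi$ is a smooth relative of the sup-score statistic, and the test takes $O(npB)$ operations.

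## 3. Main Results

### 3.1. Results without sparsity

The first result says that $\psi_{\pi,B}$ has the right size and attains the Gaussian envelope for $\pi$-average power.

**Theorem 1 (Size and Average Power).** *Suppose Condition W holds. There are numbers $\eta(B)$, depending only on $(B,\gamma,K,k_w)$ and tending to zero as $B\to\infty$, such that the following hold for each fixed $B\ge3$, uniformly in $\pi$.*

*(i) When $\mu=0$, $|\mathrm E\psi_{\pi,B}-\gamma|\le\eta(B)+o(1)$, uniformly over $\vartheta$, $\sigma$ and the laws in Condition E.*

*(ii) Uniformly over Gaussian benchmarks $\varphi$,*
$$\int\Pi_{\psi_{\pi,B}}\,d\pi\ \ge\ \int\beta_\varphi\,d\pi-\eta(B)-o(1),$$
*where the left side is an inner integral if necessary.*

Randomizing over $\pi$ turns the average comparison into a pointwise one.

**Theorem 2 (Every Gaussian Test Has a Robust Counterpart).** *Suppose Condition W holds. For any sequence of Gaussian benchmarks $\varphi$, there is an asymptotically similar sequence $\psi$ such that*
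$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal M}\{\Pi_\psi(\mu)-\beta_\varphi(\mu)\}\ge0.$$

**Comment 3.1.** Neither theorem involves $p$. On $\mathcal M$, the sum $\sum_i|m_i|^3$ can be of order $\delta^3n^{1/4}$. Skewness can therefore shift the logarithm of an individual product in $V_\pi$ by a diverging amount. The proof shows that the law of the mixture is nevertheless asymptotically unaffected.

### 3.2. Sparse first stages of any strength

Let $f_1,\dots,f_p\in\mathbb R^n$ be the instruments after partialling out, so that $w'f_j=0$ and $\|f_j\|_{2,n}=1$. Fix $q\in[3,\infty]$ and $H\ge2$, and let $s\ge1$. Let $\mathcal A$ be the cone of vectors $\mu$ with $w'\mu=0$ and
$$\|\mu\|_{q,n}\le H\|\mu\|_{2,n},\qquad \max_{j\le p}|\mathbb E_n[f_{ij}\mu_i]|\ge\frac{\|\mu\|_{2,n}}{H\sqrt s}. \tag{3.1}$$
Since $\mathcal A$ is a cone, it restricts neither the strength of the instruments nor the distance from the null. Put
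$$A_n=n^{1/2-1/(2q)},$$
which equals $n^{1/3}$ for $q=3$ and $n^{1/2}$ for $q=\infty$.

**Comment 3.2.** The second inequality in (3.1) follows from approximate sparsity and a restricted eigenvalue bound of the kind used by BCCH. Suppose that $\|\mu-\sum_j\beta_jf_j\|_{2,n}\le\|\mu\|_{2,n}/2$ and $\kappa_0\|\beta\|_1\le\sqrt s\,\|\sum_j\beta_jf_j\|_{2,n}$. Then
$$\tfrac12\|\mu\|_{2,n}^2\le\sum_j\beta_j\mathbb E_n[f_{ij}\mu_i]\le\frac{3\sqrt s}{2\kappa_0}\,\|\mu\|_{2,n}\max_j|\mathbb E_n[f_{ij}\mu_i]|,$$
so $H\ge3/\kappa_0$ suffices.

**Theorem 3 (No Loss of Power under Sparsity).** *Suppose Condition W holds and $s\log(2p)=o(A_n)$. For any instruments and any sequence of Gaussian benchmarks $\varphi$, there is an asymptotically similar sequence $\psi$ such that*
$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal A}\{\Pi_\psi(\mu)-\beta_\varphi(\mu)\}\ge0.$$

In particular, $\varphi$ may be the sup-score test with its exact Gaussian critical value. For fixed $s$ and bounded first stages, its power is then attainable for $\log p=o(\sqrt n)$, however strongly the instruments are correlated.

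### 3.3. Sharpness

The growth condition cannot be weakened, even for benchmarks that do not know the variance.

**Theorem 4 (Necessity of the Growth Condition).** *Let $q\in\{3,\infty\}$, $k_w=0$, $p\ge n^2$ and $\liminf s\log p/A_n>0$. There exist instruments, finite sets $\mathcal F\subset\mathcal A$ of linear combinations of at most $s$ instruments, and scale-invariant Gaussian benchmarks $\varphi$ such that*
$$\liminf_n\min_{\mu\in\mathcal F}\beta_\varphi(\mu)>\gamma,\qquad\text{but}\qquad\limsup_n\min_{\mu\in\mathcal F}\Pi_\psi(\mu)\le\gamma$$
*for every sequence $\psi$ whose asymptotic size under Condition E is at most $\gamma$. If $q=\infty$ and $s^2\log^2p/n\to\infty$, the first limit is one.*

We do not know the sharp exponent for $3<q<\infty$.

## Appendix A. Implementation Algorithm

Let $\lfloor x\rfloor_h$ be the largest point not exceeding $x$ in the grid $h(\mathbb Z+U)$, where $U$ is uniform on $[0,1]$. Each coordinate to be rounded has its own independent $U$. The rounding is a form of Le Cam's discretization device.

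**Algorithm A.1 (The Test $\psi_{\pi,B}$).**

1. Compute $\hat\vartheta=w'u/n$ and $\hat\sigma=\|u-w\hat\vartheta\|_{2,n}$. Accept if $\hat\sigma=0$. Otherwise set
$$\log\check\sigma=\lfloor\log\hat\sigma\rfloor_{n^{-3/10}},\qquad\check v=\lfloor\sqrt n\,\hat\vartheta/\check\sigma\rfloor_{\log B},\qquad\check u=u/\check\sigma-w\check v/\sqrt n.$$
2. Let $x^0$ be $\check u$ with its entries clipped to $[-1/(2b),1/(2b)]$. For $l=1,\dots,B$, let $x^l=\xi^l\circ x^0$, where all $\xi_i^l$ are independent fair signs.
3. For $l=0,\dots,B$, set $S_l=\min\{V_\pi(x^l),4/\gamma\}+U_l/B$, with independent uniform $U_l$ on $[0,1]$. Reject if $S_0$ is among the $\lfloor\gamma(B+1)\rfloor$ largest of $S_0,\dots,S_B$.

## Appendix B. Tools

Throughout, $n$ is large enough that $\delta\le1/2$. Splitting coordinates according to whether $|m_i|\le b$ gives, for $m\in\mathcal M$,
$$\|m\|_\infty\le\delta,\qquad\|m\|_4^4\le2\delta^4,\qquad b^2\|m\|_2^2\le2\delta^4. \tag{B.1}$$

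For $\lambda\in[0,\infty)^{B+1}$, let $J_\lambda(v)=(1+\lambda'v)^{-1}$. For an $n\times(B+1)$ matrix $X$ with columns $X^0,\dots,X^B$, write
$$F(X)=J_\lambda\big(V_\pi(X^0),\dots,V_\pi(X^B)\big).$$

**Lemma 1 (One-Sided Comparison).** *Let $X$ and $Y$ be random matrices of this size, each with independent rows. Suppose that for every $i$ the rows satisfy*
$$\mathrm EX_i=\mathrm EY_i,\qquad\max\{\mathrm E\|X_i\|_2^3,\mathrm E\|Y_i\|_2^3\}\le K',\qquad\mathrm EY_iY_i'-\mathrm EX_iX_i'\succeq32K'b\,I.$$
*Then, with $T(x)=\|x\|_2^3\,1\{\|x\|_\infty>1/(2b)\}$,*
$$\mathrm EF(X)\le\mathrm EF(Y)+648K'\delta^3+4\sum_i\mathrm E[T(X_i)+T(Y_i)].$$

*Proof.* We may assume $\lambda\ne0$.

Step 1 (One row). Fix all rows of a matrix $Z$ except row $i$. Consider the measure on pairs $(l,m)$ given by
$$\lambda_l\prod_{j\ne i}\chi(m_jZ_j^l)\,\pi(dm).$$
Let $M$ be its total mass, let $\theta=M/(1+M)$, and let $\langle\cdot\rangle_i$ denote averaging under its normalization. As a function of the row $x=(x_l)$,
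$$F=\frac{1-\theta}{1+\theta z},\qquad z=\langle\chi(m_ix_l)-1\rangle_i\in[-\tfrac12,\tfrac12].$$
Define $\bar m\in\mathbb R^{B+1}$ by $\bar m'x=\langle m_ix_l\rangle_i$, and put $\rho_i=\langle|m_i|^31\{|m_i|>b\}\rangle_i$. Then $\|\bar m\|_2\le\langle|m_i|\rangle_i\le b+\rho_i^{1/3}$. Considering separately the cases $\|\bar m\|_2\le2b$ and $\|\bar m\|_2>2b$ gives
$$\|\bar m\|_2^3\le2b\|\bar m\|_2^2+8\rho_i. \tag{B.2}$$

Let $R(x)=F-(1-\theta)\{1-\theta\bar m'x+\theta^2(\bar m'x)^2\}$ and $\zeta=z-\bar m'x$. Suppose first that $\|x\|_\infty\le1/(2b)$. Then $|m_ix_l|>1/2$ implies $|m_i|>b$. By Jensen's inequality, for $k=1,2,3$,
$$|\zeta|^k\le\big\langle|m_ix_l|^k1\{|m_ix_l|>\tfrac12\}\big\rangle_i\le4\rho_i\|x\|_2^3.$$
Use the identity
$$\frac1{1+\theta z}=1-\theta z+\theta^2z^2-\frac{\theta^3z^3}{1+\theta z}$$
together with $|z^2-(\bar m'x)^2|\le|\zeta|+\zeta^2$ and $|z|^3\le4|\bar m'x|^3+4|\zeta|^3$. This yields
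$$|R(x)|\le2|\zeta|+\zeta^2+8|\zeta|^3+8(1-\theta)\theta^2\|\bar m\|_2^3\|x\|_2^3.$$
If instead $\|x\|_\infty>1/(2b)\ge1$, then $|R(x)|\le4\|x\|_2^3$, because $\|\bar m\|_2\le1$. By (B.2), for all $x$,
$$|R(x)|\le\|x\|_2^3\big\{16b(1-\theta)\theta^2\|\bar m\|_2^2+108\rho_i\big\}+4T(x).$$

Now replace the row $X_i$ by $Y_i$. The expected linear term is unchanged. The expected quadratic term rises by at least $32K'b(1-\theta)\theta^2\|\bar m\|_2^2$, which absorbs the first part of both remainders. The change in $\mathrm EF$ is therefore at least
$$-216K'\rho_i-4\mathrm E[T(X_i)+T(Y_i)]. \tag{B.3}$$

Step 2 (All rows). Let $Z(t)$ have independent rows, with row $i$ distributed as $Y_i$ with probability $t$ and as $X_i$ otherwise. The derivative of $\mathrm EF(Z(t))$ is the sum over $i$ of the expected changes considered in Step 1.

Let $\langle\cdot\rangle$ be the normalized average formed with all $n$ factors $\chi(m_jZ_j^l(t))$. Since $\chi\in[\tfrac12,\tfrac32]$, each $\langle\cdot\rangle_i$ has density at most 3 with respect to $\langle\cdot\rangle$. Hence
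$$\sum_i\rho_i\le3\Big\langle\sum_i|m_i|^31\{|m_i|>b\}\Big\rangle\le3\delta^3.$$
Sum (B.3) over $i$ and integrate over $t\in[0,1]$. ∎

For $\Omega=\operatorname{diag}(\omega_i^2)$ with $\omega_i^2\le K$, define
$$L(x)=\int\exp(m'x-m'\Omega m/2)\,\pi(dm).$$

**Lemma 2 (Rescaling in the Gaussian Model).** *If $|c-1|\le C_1b$, then for large $n$,*
$$\mathrm E\big|V_\pi(c\,\Omega^{1/2}g)-L(\Omega^{1/2}g)\big|\le C\delta^2,$$
*where $C$ depends only on $(K,C_1)$.*

*Proof.* By the triangle inequality it suffices to treat a point mass at $m$. Put $t_i=m_i\omega_i$. Both $\chi(ct_ig_i)$ and $\exp(t_ig_i-t_i^2/2)$ have mean one, so both are densities with respect to the law of $g_i$.

We have $|\chi(y)^{1/2}-1-y/2|\le Cy^2$ for all $y$. Also, $\exp(tg_i/2-t^2/4)-1-tg_i/2$ has $L^2$ norm at most $Ct^2$ for $|t|\le1$. The squared Hellinger distance between the two densities is thus at most $C\{t_i^4+(c-1)^2t_i^2\}$.

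Squared Hellinger distance is subadditive over products, so (B.1) bounds the total by $C\delta^4$. The $L^1$ distance is at most twice the $L^2$ distance between the square roots. ∎

**Lemma 3.** *The linear span of the functions $J_\lambda$ is dense in $C([0,\infty]^{B+1})$, with the convention $0\cdot\infty=0$.*

*Proof.* By partial fractions and uniform limits, the closed span of $y\mapsto(1+ty)^{-1}$, $t\ge0$, is a subalgebra of $C[0,\infty]$. It contains the constants and separates points. By the Stone–Weierstrass theorem it contains $e^{-y}$. The closed span of the $J_\lambda$ therefore contains every $e^{-\lambda'v}$. These functions span a unital algebra that separates points, and the theorem applies again. ∎

The last lemma uses the method of mixtures of de la Peña, Klass and Lai (2004).

**Lemma 4.** *Let $z_i$ be independent with mean zero. Put $S=\sum z_i$, $Q=\sum z_i^2$ and $v=\mathrm EQ\in(0,\infty)$. Then $\mathrm E\exp\{S^2/(4Q+8v)\}\le3^{1/4}$.*

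*Proof.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathrm E\exp\{tS-t^2(Q+v)/2\}\le1$ for all $t$. Averaging over $t\sim N(0,1/v)$ yields
$$\mathrm E\Big[\Big(\frac v{Q+2v}\Big)^{1/2}\exp\frac{S^2}{2(Q+2v)}\Big]\le1.$$
Apply the Cauchy–Schwarz inequality and $\mathrm E(Q/v+2)^{1/2}\le\sqrt3$. ∎

## Appendix C. Proof of Theorem 1

The proof has five steps. Step 1 removes the estimated parameters. Steps 2 and 3 replace $V_\pi$ by the Gaussian likelihood ratio $L$. Steps 4 and 5 treat size and power.

Fix $B$. Constants may depend on $(B,\gamma,K,k_w)$. All $o(1)$ terms are uniform in $\pi$, in $\mu\in\mathcal M$ and in the nuisance parameters.

Step 1 (Rounding). The von Bahr–Esseen (1965) inequality states that $\mathrm E|\sum z_i|^{3/2}\le2\sum\mathrm E|z_i|^{3/2}$ for independent centered $z_i$. It gives $\mathbb E_n[e_i^2]=1+O_{\mathrm P}(n^{-1/3})$. Since $\|\mu\|_2^2\le2\delta^2\sqrt n$ and $k_w$ is fixed, it follows that $\hat\sigma/\sigma=1+O_{\mathrm P}(n^{-1/3})$.

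Using the same grids as the algorithm, define
$$\log\sigma^\circ=\lfloor\log\sigma\rfloor_{n^{-3/10}},\qquad v^\circ=\lfloor\sqrt n\,\vartheta/\sigma^\circ\rfloor_{\log B}.$$
A randomly shifted grid of mesh $h$ separates $x$ from $x'$ with probability $\min\{1,|x-x'|/h\}$. Hence $\mathrm P(\check\sigma\ne\sigma^\circ)=o(1)$.

Each coordinate of $\sqrt n(\hat\vartheta-\vartheta)/\sigma$ has mean zero and variance at most $K$. So, outside an event of probability at most $2k_w\sqrt K/\log B+o(1)$, we also have $\check v=v^\circ$, and then
$$\check u=\kappa(\mu+e)+r,\qquad\kappa=\sigma/\sigma^\circ,\qquad r=w(\vartheta/\sigma^\circ-v^\circ/\sqrt n). \tag{C.1}$$
The pair $(\kappa,r)$ is independent of $e$. For large $n$ it satisfies
$$|\kappa-1|\le b,\qquad r\in\operatorname{span}(w),\qquad\|r\|_2\le\sqrt{k_w}\log B. \tag{C.2}$$
Condition W then gives $\|r\|_\infty=o(1)$, and hence $\|r\|_4=o(1)$.

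It remains to analyze steps 2 and 3 of the algorithm with input $z=\kappa(\mu+e)+r$, for nonrandom $(\kappa,r)$ obeying (C.2). Write $\bar\psi_\pi(z)$ for their rejection probability given $z$.

Step 2 (Squeezing between two Gaussian models). Let $X$ have columns $x^0,\dots,x^B$, and put $\bar\mu_i=\mathrm Ex_i^0$. Since $\mathrm E|z_i|^3\le C$, clipping at $1/(2b)$ gives
$$|\bar\mu_i-\kappa\mu_i-r_i|\le Cb^2,\qquad|\operatorname{Var}(x_i^0)-\omega_i^2|\le Cb.$$
The rows of $X$ are independent, with
$$\mathrm EX_i=(\bar\mu_i,0,\dots,0)',\qquad\mathrm EX_iX_i'=\{\operatorname{Var}(x_i^0)+\bar\mu_i^2\}I.$$

Set $c_\pm=1\pm C_1b$. Let $Y^\pm$ have independent Gaussian entries, the same means as $X$, and second moments $c_\pm^2\omega_i^2+\bar\mu_i^2$ in row $i$. Once $C_1b\le1/2$, the third moments of all rows are bounded by a constant $K'$ that does not depend on $C_1$.

Because $\omega_i^2\ge1/K$, a large enough constant $C_1$ makes Lemma 1 applicable to the pairs $(Y^-,X)$ and $(X,Y^+)$. Here $T(X_i)=0$, and $\sum_i\mathrm ET(Y_i^\pm)\le Cn\exp\{-1/(Cb^2)\}=o(1)$.

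Let $G$ have columns $G^0=\mu+r+\Omega^{1/2}g^0$ and $G^l=\Omega^{1/2}g^l$ for $l\ge1$. The Kullback–Leibler divergence between the laws of $Y^\pm$ and $c_\pm G$ is at most
$$C\big\{\|\bar\mu-c_\pm(\mu+r)\|_2^2+\|\bar\mu\|_4^4\big\}\le C\big\{nb^4+b^2\|\mu\|_2^2+b^2\|r\|_2^2+\|\mu\|_4^4+\|r\|_4^4\big\}=o(1).$$
Since $0\le F\le1$, Lemma 1 and Pinsker's inequality give
$$\mathrm EF(c_-G)-o(1)\le\mathrm EF(X)\le\mathrm EF(c_+G)+o(1). \tag{C.3}$$

Step 3 (The two bounds agree). For $v,v'>0$, put $\operatorname{dist}(v,v')=|(1+v)^{-1}-(1+v')^{-1}|$. Then
$$\operatorname{dist}(v,v')\le\min\{1,\ |v-v'|,\ |v/v'-1|\}.$$
Changing one coordinate at a time shows that $|J_\lambda(v)-J_\lambda(v')|\le C_\lambda\sum_l\operatorname{dist}(v_l,v_l')$ for vectors $v,v'$. Define
$$\Delta(\mu)=\sum_\pm\mathrm E\operatorname{dist}\big(V_\pi(c_\pm x),L(x)\big),\qquad x=\mu+\Omega^{1/2}g.$$
When $\Omega=I$, $L$ is the density of $\int N(\mu,I)\,\pi(d\mu)$ with respect to $N(0,I)$. Lemma 2 therefore gives
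$$\Delta(0)\le C\delta^2\ \text{ for every }\Omega,\qquad\int\Delta\,d\pi\le C\delta^2\ \text{ if }\Omega=I. \tag{C.4}$$

The density of $N(\mu+r,\Omega)$ with respect to $N(\mu,\Omega)$ has second moment $\exp(r'\Omega^{-1}r)\le C$. By Cauchy–Schwarz, replacing $x$ by $x+r$ in the definition of $\Delta(\mu)$ gives a quantity at most $C\Delta(\mu)^{1/2}$. Also $L(x+r)=L(x)$, since $m'r=0$ on $\mathcal M$.

Write $\mathbf V=(V_\pi(x^l))_{l=0}^B$ and
$$\mathbf L_\mu=\big(L(\mu+\Omega^{1/2}g^0),\ L(\Omega^{1/2}g^1),\ \dots,\ L(\Omega^{1/2}g^B)\big).$$
Then (C.3) implies
$$|\mathrm EJ_\lambda(\mathbf V)-\mathrm EJ_\lambda(\mathbf L_\mu)|\le C_\lambda\Delta(\mu)^{1/2}+o(1).$$

Let $\Psi(v)$ be the rejection probability in step 3 of the algorithm when $\mathbf V=v$. The cap and the continuous perturbations $U_l/B$ make $\Psi$ continuous on $[0,\infty]^{B+1}$, and $\Psi$ does not depend on $n$. By Lemma 3, for every $\varepsilon>0$,
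$$|\mathrm E\bar\psi_\pi(z)-\mathrm E\Psi(\mathbf L_\mu)|\le\varepsilon+C_\varepsilon\Delta(\mu)^{1/2}+o(1). \tag{C.5}$$

Step 4 (Size). The coordinates of $\mathbf L_0$ are i.i.d., so $\mathrm E\Psi(\mathbf L_0)=\lfloor\gamma(B+1)\rfloor/(B+1)$. Part (i) follows from (C.4), (C.5) and Step 1.

Step 5 (Power). Let $\Omega=I$. Write $\mathrm E_0$ and $\mathrm E_\pi$ for expectations when $x$ has law $N(0,I)$ and $\int N(\mu,I)\,\pi(d\mu)$, respectively.

Put $S=\min\{L(x),4/\gamma\}+U_0/B$, and choose $c\ge0$ with $\mathrm P_0(S>c)=\gamma$. Markov's inequality gives $c\le1+1/\gamma<4/\gamma$. The test $\psi^*=1\{S>c\}$ rejects only if $L>c-1/B$, and accepts only if $L\le c$. Hence, for any benchmark $\varphi$,
$$\mathrm E_\pi[\psi^*-\varphi]\ge\mathrm E_0[(\psi^*-\varphi)(L-c)]\ge-1/B.$$

Let $P$ be the p-value of $S$. It is uniform under $\mathrm P_0$, and $\psi^*=1\{P<\gamma\}$ almost surely. Given $P=t$, the rank test rejects when a Binomial$(B,t)$ variable is less than $\lfloor\gamma(B+1)\rfloor$. Let $\varpi_B(t)$ be the probability that it disagrees with $\psi^*$. Then $\varpi_B$ is nondecreasing on $[0,\gamma)$, and $\varpi_B(t)\to0$ as $B\to\infty$ for $t\ne\gamma$.

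On the event $L>4/\gamma$, Markov's inequality gives $P\le\gamma/3$. The $\mathrm P_\pi$-probability of disagreement is therefore at most
$$\frac4\gamma\int_0^1\varpi_B(t)\,dt+\varpi_B(\gamma/3).$$
Let $\eta_1(B)$ be this bound plus $1/B$. It tends to zero as $B\to\infty$.

Define $\underline\beta_\pi(\mu)=\inf\mathrm E\bar\psi_\pi(\kappa(\mu+e)+r)$, where the infimum is over (C.2) and the homoscedastic laws in Condition E. The function $\bar\psi_\pi$ is continuous and depends only on the clipped input, so it is uniformly continuous. Thus $\underline\beta_\pi$ is continuous. The bound (C.5) is uniform over the variables in the infimum, so (C.4) yields
$$\int(\underline\beta_\pi-\beta_\varphi)\,d\pi\ge-\eta_1(B)-o(1). \tag{C.6}$$
Together with Step 1, this proves part (ii). Both parts hold with $\eta(B)=\eta_1(B)+2k_w\sqrt K/\log B$. ∎

## Appendix D. Proofs of Theorems 2–4

### D.1. Proof of Theorem 2

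Fix $B$ and $n$. Let $\mathcal G\subset C(\mathcal M)$ be the convex hull of the functions $\underline\beta_\pi-\beta_\varphi$.

Sion's (1958) minimax theorem permits interchanging the minimum and supremum of a separately continuous bilinear function on two convex sets, when the set minimized over is compact. The probability measures on $\mathcal M$ form a weakly compact convex set. By (C.6),
$$\sup_{\Gamma\in\mathcal G}\min_{\mu\in\mathcal M}\Gamma(\mu)=\min_\pi\sup_{\Gamma\in\mathcal G}\int\Gamma\,d\pi\ge-\eta_1(B)-o(1).$$

Choose $\Gamma=\sum_kt_k(\underline\beta_{\pi_k}-\beta_\varphi)$ within $1/n$ of the supremum. Let $\psi$ apply $\psi_{\pi_k,B}$ with probability $t_k$. By Step 1 of Appendix C, $\Pi_\psi\ge\beta_\varphi-\eta(B)-o(1)$ uniformly on $\mathcal M$. By Theorem 1(i), the null rejection probability is uniformly within $\eta(B)+o(1)$ of $\gamma$. Finally, let $B\to\infty$ sufficiently slowly with $n$. ∎

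### D.2. Proof of Theorem 3

Put $\ell=\{A_n/(s\log(2p))\}^{1/3}\to\infty$ and $\delta=\max\{H/\sqrt\ell,\ 1/\log n\}$.

Step 1 (Small alternatives). Let $\mu\in\mathcal A$ satisfy $\|\mu\|_2^2\le A_n/\ell$. If $q=\infty$, then $\|\mu\|_\infty\le Hn^{-1/4}/\sqrt\ell\le b$. If $q<\infty$, then
$$\sum_i|\mu_i|^31\{|\mu_i|>b\}\le b^{3-q}\,nH^q\Big(\frac{A_n}{\ell n}\Big)^{q/2}=\delta^{3-q}\Big(\frac H{\sqrt\ell}\Big)^q\le\delta^3.$$
In both cases $\mu\in\mathcal M$, so Theorem 2 covers these alternatives.

Step 2 (An auxiliary test of vanishing size). Let $\tilde u=u-w\hat\vartheta$ and $\Lambda^2=\ell\log(2p)$. The auxiliary test rejects if, for some $j$,
$$|f_j'\tilde u|>\Lambda\big(\|f_j\circ\tilde u\|_2+\|\tilde u\|_2\big).$$
By invariance we may take $\sigma=1$ and $\vartheta=0$. Condition W gives $\|ww'e/n\|_\infty=o_{\mathrm P}(1)$.

Under the null, $f_j'\tilde u=f_j'e$ and $\|\tilde u\|_2=\sqrt n(1+o_{\mathrm P}(1))$. With probability tending to one, the expression in parentheses is therefore at least $\|f_j\circ e\|_2+\sqrt n/2$ for all $j$. Since $\mathrm E\|f_j\circ e\|_2^2\le Kn$, Lemma 4 and a union bound show that the size is at most $Cp\,e^{-\Lambda^2/C}+o(1)\to0$.

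Step 3 (Large alternatives). Let $\mu\in\mathcal A$ satisfy $\|\mu\|_2^2>A_n/\ell$, and let $j$ attain the maximum in (3.1). Since $\|\mu\|_\infty\le Hn^{1/q-1/2}\|\mu\|_2$,
$$|f_j'\tilde u|\ge\frac{\sqrt n\|\mu\|_2}{H\sqrt s}-O_{\mathrm P}(\sqrt n),\qquad\|f_j\circ\tilde u\|_2+\|\tilde u\|_2\le2Hn^{1/q}\|\mu\|_2+O_{\mathrm P}(\sqrt n).$$
We have $s\Lambda^2=A_n/\ell^2$, and $A_n\le n^{1-2/q}$ because $q\ge3$. Hence
$$\Lambda\sqrt s\,n^{1/q-1/2}\le1/\ell,\qquad\Lambda\sqrt s/\|\mu\|_2\le\ell^{-1/2}.$$
So the auxiliary test rejects with probability tending to one, uniformly over these $\mu$.

The required test rejects when either the auxiliary test or the test of Theorem 2 rejects. ∎

### D.3. Proof of Theorem 4

The construction makes a mixture of sparse alternatives look like heteroscedastic noise. Step 2 is a soft-covering argument in the style of Wyner (1975).

Step 1 (Construction). Let $s'=\min\{s,\lfloor\sqrt n\rfloor\}$, $p'=\lfloor p/s'\rfloor$ and $N=s'\lfloor n/(2s')\rfloor$. Then $N/n\to1/2$ and $\liminf s'\log p/A_n>0$. Divide the first $N$ observations into $s'$ equal blocks.

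Set $\theta_i=\tau/\sqrt N$ for $i\le N$ and $\theta_i=0$ otherwise, with the following choices.

- If $q=\infty$, take $\tau^2=\min\{\tfrac14s'\log p,\ n^{3/4}\}$.
- If $q=3$, take $\tau=c_1n^{1/6}$ and reset $\theta_1=c_1$. The constant $c_1\in(0,0.09]$ is small enough that $\tau^2\le\tfrac14s'\log p$.

Assign $p'$ sign vectors $\xi$ to each block. The corresponding instruments are the normalized restrictions of $\theta\circ\xi$ to that block. Add duplicates to reach $p$ instruments. Let $\mathcal F$ consist of the vectors obtained by choosing one of the $p'$ patterns $\theta\circ\xi$ in each block.

Each $\mu\in\mathcal F$ is a combination of $s'$ orthogonal instruments, so the second inequality in (3.1) holds. The ratio $\|\mu\|_{q,n}/\|\mu\|_{2,n}$ tends to $\sqrt2$ if $q=\infty$ and to $(1+\sqrt2)^{1/3}$ if $q=3$. Thus $\mathcal F\subset\mathcal A$ for large $n$.

Step 2 (Robust tests fail). Let $Q$ be the law of $g+\theta\circ\xi$ with independent fair signs. Its coordinates are independent and centered, and their average variance tends to one. Since $((\mathrm E|g_1|^3)^{1/3}+0.09)^3<2$, $Q$ is a null law satisfying Condition E for large $n$.

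Consider one block, and let $t^2\le\tfrac14\log p+1$ be the sum of $\theta_i^2$ over it. Within the block, let $\phi$, $P_\xi$ and $Q_0$ be the densities of $N(0,I)$, $N(\theta\circ\xi,I)$ and the marginal of $Q$. Because $\cosh\ge1$, we have $Q_0\ge e^{-t^2/2}\phi$. Therefore $\int P_\xi^2/Q_0\le e^{3t^2/2}$.

If the $p'$ sign vectors are drawn independently and uniformly, the expected $\chi^2$-divergence of their equal-weight mixture from $Q_0$ is at most $e^{3/2}p^{3/8}/p'$. Fix sign vectors that meet this bound in every block.

The uniform mixture $\bar P$ of $N(\mu,I)$ over $\mathcal F$ is a product over blocks. Hence
$$\chi^2(\bar P\,\|\,Q)\le\exp\{C(s')^2p^{-5/8}\}-1\to0,$$
since $(s')^2\le n$ and $p\ge n^2$. Every test of asymptotic size at most $\gamma$ thus has average power at most $\gamma+o(1)$ over $\mathcal F$, even when the errors under the alternative are Gaussian.

Step 3 (A Gaussian test succeeds). If $q=\infty$, let $\varphi$ be the one-sided $F$-test that compares the mean square of the first $N$ observations with that of the rest. The normal approximation to the noncentral $\chi^2$ law shows that its power at every $\mu\in\mathcal F$ is
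$$\Phi\big(\tau^2/\sqrt{2n}-\Phi^{-1}(1-\gamma)\big)+o(1).$$
This exceeds $\gamma$ by a margin bounded away from zero, and it tends to one if $s\log p/\sqrt n\to\infty$.

If $q=3$, compare $u_1^2$ with the mean square of the last $n-N$ observations. The power of this $F$-test tends to $\mathrm P\big(|g_1+c_1|>\Phi^{-1}(1-\gamma/2)\big)>\gamma$. ∎
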